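# The Optimal Level Solutions Method Has the Best Exponent for Multiplicative Programs with Few Factors, Assuming SETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize a strictly convex quadratic function of $n$ variables times the $p$-th power of a positive affine function. The Hessian is diagonal plus positive semidefinite of fixed rank $k$. The region is either a box cut by a fixed number $r$ of equations, in which case we put $N=k+r+1$, or the unit simplex, in which case $N=k+1$. We prove that the optimal level solutions form $\Theta(n^N)$ segments in the worst case. In particular, the long-only efficient frontier of a $k$-factor market has $\Theta(n^{k+1})$ corner portfolios in the worst case. Listing the segments solves the problem with $O(n^{N+\varepsilon})$ operations. Under the Strong Exponential Time Hypothesis (SETH), if $N\ge2$ and $p\notin\{0,-1\}$ is rational, no algorithm solves it exactly in time $O(n^{N-\varepsilon})$. For the same values of $p$, the problem over general polytopes is W[1]-hard in the dimension.

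**Key Words.** Multiplicative programming, optimal level solutions, factor models, critical line algorithm, fine-grained complexity.

**AMS Math. Subj. Class.** 90C20, 90C26, 90C31, 90C60. **JEL Class.** C61, C63, G11.

## 1. Introduction

Our subject is the complexity of the problem

$$(1)\qquad \min_{x\in X} f(x)=h(x)\,\ell(x)^p,\qquad h(x)=\tfrac12x^TQx+q^Tx+q_0,\qquad \ell(x)=d^Tx+d_0,$$

where $X\subset\mathbb R^n$ is a nonempty polytope, $Q$ is positive definite and $\ell>0$ on $X$. The minimizer of $h$ on a nonempty section $X\cap\{\ell=\xi\}$ is called an *optimal level solution* [5]. These points form a polygonal curve, which in portfolio selection is the one traced by Markowitz's critical line algorithm [11]. Cambini and Sodini [4] solve (1) by moving along this curve, skipping parts of it when a lower bound permits. They give no estimate of the number of steps. This leaves two questions: how long can the curve be, and how much can be gained by skipping, or by a different method altogether?

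We answer both for the structure that is standard in portfolio applications, the factor model [18]:

$$Q=D+FGF^T.$$

Here $D$ is positive diagonal, $F$ is $n\times k$ and $G$ is positive definite. The input contains $D,F,G$ in place of $Q$. Two kinds of region are considered, each with its own exponent $N$:

- **(B)** $X=\{\underline x\le x\le\bar x,\ Ex=e\}$, with finite bounds and $r$ equations; $N=k+r+1$.
- **(S)** $X=\{x\ge0,\ \sum_i x_i=1\}$; $N=k+1$.

The numbers $k,r,p$ are fixed, and implied constants may depend on them. We prove the following.

i) The curve has $\Theta(n^N)$ segments in the worst case. In case (S) this holds even for $q=0$.

ii) Problem (1) can be solved with $O(n^{N+\varepsilon})$ operations, for every $\varepsilon>0$.

iii) If $N\ge2$ and $p\notin\{0,-1\}$ is rational, SETH excludes time $O(n^{N-\varepsilon})$ for every $\varepsilon>0$, even for data of $O(\log n)$ bits.

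Thus, under SETH, inspecting the whole curve is optimal up to a factor $n^\varepsilon$, and each further factor multiplies the cost by $n$. The convex problem with the same data is solvable in linear time [14].

Parametric quadratic programs without factor structure can have exponentially many segments [6, 10]; see [17] for the relation between the Lasso path and Markowitz's algorithm. NP-hardness is known for quadratic programs with one negative eigenvalue [15] and for products of two affine functions [13]. W[1]-hardness in the dimension is known for quadratic programs whose number of negative eigenvalues grows with the dimension [2, 9]. None of these results determines the exponent for a given number of factors, and we know of no earlier matching bounds.

Two devices are borrowed. Composing sawtooth functions is familiar from neural networks [20], and encoding truth values by residues goes back to [19]. The main steps here are to spread such an encoding over $N$ coordinates with no loss in the exponent, and to make one curve of optimal level solutions test all the resulting lattice points.

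Section 2 counts the segments. Section 3 proves the lower bounds, including one for general polytopes of fixed dimension. Section 4 gives the algorithm.

## 2. Theoretical properties

Write $t_+=\max\{t,0\}$. Let $F_i$ be the $i$-th row of $F$ and $E_i$ the $i$-th column of $E$. Case (S) is included by taking $\underline x_i=0$, $\bar x_i=+\infty$, $E_i=1$ and $e=1$. For $v=(\lambda,y,\nu)$ put

$$t_i(v)=\lambda d_i-q_i-F_iy+E_i^T\nu,$$

and let $x_i(v)$ be the point of $[\underline x_i,\bar x_i]$ nearest to $t_i(v)/D_i$. Define

$$\mathcal K=\{v:\ y=GF^Tx(v),\ Ex(v)=e\}.$$

The vector $v$ has $N$ components in case (B) and $N+1$ in case (S).

**Lemma 2.1** The following properties hold:

i) the optimal level solutions are the points $x(v)$ with $v\in\mathcal K$;

ii) if $x(\cdot)$ is affine on a polyhedron $P$, then $x(\mathcal K\cap P)$ is a segment, a point or empty;

iii) for every $\lambda$,

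$$(2.1)\qquad \max_{x\ge0}\Big\{\lambda d^Tx-q^Tx-\tfrac12x^TQx\Big\}=\min_{y\in\mathbb R^k}\Big\{\tfrac12y^TG^{-1}y+\sum_i\frac{(\lambda d_i-q_i-F_iy)_+^2}{2D_i}\Big\},$$

and the maximizer is $x_i=(\lambda d_i-q_i-F_iy)_+/D_i$, evaluated at the minimizing $y$.

*Proof* i) The equations defining $x(v)$ and $\mathcal K$ are the Kuhn–Tucker conditions of the level problem, with $\lambda$ the multiplier of the level constraint.

ii) The set is a bounded polyhedron, and by i) it has at most one point on each level of $\ell$.

iii) With $x$ defined as stated, stationarity in $y$ reads $y=GF^Tx$. So $x$ satisfies the Kuhn–Tucker conditions of the left side, and both sides equal $\frac12x^TQx$. ♦

**Theorem 2.1** In cases (B) and (S), the curve of optimal level solutions consists of $O(n^N)$ segments.

*Proof* The map $x(\cdot)$ is affine on each closed cell of the arrangement of the hyperplanes $t_i=D_i\underline x_i$ and $t_i=D_i\bar x_i$. In case (B) there are $O(n^N)$ cells, and Lemma 2.1 applies.

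In case (S) the arrangement lies in $\mathbb R^{k+2}$. The function $\sigma(v)=\sum_ix_i(v)$ is convex, and only cells meeting $\{\sigma=1\}$ matter. Suppose first that $n\ge k+2$ and that $d,q,F$ are generic, so that the arrangement is simple.

If a closed cell meets $\{\sigma=1\}$, the intersection is a polyhedron containing no line, so it has a vertex. This vertex lies on an edge of the cell along which $\sigma$ is not constant. The edge lies on one of the $\binom n{k+1}$ lines of the arrangement, and by convexity of $\sigma$ each line carries at most two such points. Each point belongs to at most $2^{k+2}$ closed cells. Hence at most $2^{k+3}\binom n{k+1}$ cells matter.

For arbitrary data, let $x[\lambda]$ minimize $h-\lambda\ell$ on $X$. This map is piecewise affine and bounded, so it traces the whole curve on a compact interval of values of $\lambda$. On that interval it is a uniform limit of the corresponding maps for generic data. A Hausdorff limit of unions of a given number of segments is again such a union, so the bound persists. ♦

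The bound is attained in the classical mean–variance model, where $q=0$ and $d$ is the vector of expected returns.

**Theorem 2.2** For all $k\ge0$ and $M\ge2$ there is a $k$-factor market with $n=(k+1)M+1$ assets whose efficient long-only portfolios have more than $M^{k+1}$ different supports. Hence the largest possible number of corner portfolios is $\Theta(n^{k+1})$.

*Proof* Let $T(t)=\sum_{i=1}^M\gamma_i(i/M-t)_+$ be the sawtooth that takes the values $0,1,0,\dots$ at the points $1,\frac{M-1}M,\dots,0$. All the $\gamma_i$ are nonzero. For $\delta>0$ and $y_0=\lambda$, consider

$$\sum_{j=1}^k\delta^{2j}\Big[\frac{y_j^2}2+\sum_{i=1}^M\frac{|\gamma_i|}{2\delta}\Big(\frac iM-y_{j-1}-\delta\,\mathrm{sgn}(\gamma_i)\,y_j\Big)_+^2\Big]+\frac{\delta^{2k+1}}2\sum_{i=1}^M\Big(\frac i{M+1}-y_k\Big)_+^2+\frac12(1)_+^2 .$$

The constant term in each positive part is positive and can be factored out. The expression is then the function minimized in (2.1), for $n$ assets with all $q_i=-1$.

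Let $x(\lambda)$ be the maximizer in (2.1). It is nonzero because of the last term. Put $\sigma=\sum_ix_i(\lambda)$. By the Kuhn–Tucker conditions, $x(\lambda)/\sigma$ minimizes $\frac12x^TQx-(\lambda/\sigma)d^Tx$ on the simplex. For $\lambda\ge0$ it is therefore an efficient portfolio.

For $\lambda\in[0,1]$, the stationarity equations divided by $\delta^{2j}$ read

$$y_j=T(y_{j-1})+O\big(\delta(1+\|y\|)\big),\qquad j=1,\dots,k,$$

with constants depending on $M$ and $k$. Since $T$ is Lipschitz, $y$ stays bounded as $\delta\to0$, and $y_k$ tends uniformly to the iterate $T^k(\lambda)$.

This iterate maps each of $M^k$ consecutive intervals monotonically onto $[0,1]$. The $i$-th asset of the second sum is held exactly when $y_k<i/(M+1)$. So for small $\delta$ the number of these assets that are held runs through $0,\dots,M$ on each interval. We obtain $M^{k+1}+1$ increasing values of $\lambda$ at which consecutive supports differ.

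By the Kuhn–Tucker conditions, the values of $\lambda$ with a given support form an interval. Hence all these supports are distinct. A segment carries at most three supports, and Theorem 2.1 gives the upper bound. ♦

Adding a constant to all the $d_i$ makes the returns positive without changing the efficient portfolios. Case (B) is treated in Corollary 3.1.

## 3. Some lower bounds for problem (1)

SETH [7] states that for every $\varepsilon>0$ there is a $w$ such that satisfiability of $w$-CNF formulas with $\mu$ variables cannot be decided in time $O(2^{(1-\varepsilon)\mu})$. The weaker hypothesis ETH states that 3-CNF satisfiability cannot be decided in time $O(2^{c\mu})$ for some $c>0$. Running times refer to deterministic random access machines with words of logarithmic length.

We use the sparsification lemma [8]. For fixed $w$ and $\delta>0$, it rewrites a $w$-CNF formula, in time $2^{\delta\mu}\mu^{O(1)}$, as a disjunction of at most $2^{\delta\mu}$ $w$-CNF formulas on the same variables. In each of them every variable occurs at most $\Delta=\Delta(w,\delta)$ times.

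The first step turns such a formula into a question about lattice points in dimension $N$.

**Lemma 3.1** Fix $N,w,\Delta$. Consider a $w$-CNF formula with $\mu$ variables, each occurring at most $\Delta$ times. In time $2^{\mu/N+o(\mu)}$ one can compute an integer $M=2^{\mu/N+o(\mu)}$ and, for each clause $C$, a vector $a_C\in\mathbb Z^N$ and a set of integers $S_C$, such that:

i) $\|a_C\|_1\le\mu^{O(1)}$ and $S_C\subset[0,\|a_C\|_1M]$;

ii) the formula is satisfiable if and only if some $z\in\{0,\dots,M-1\}^N$ satisfies $a_C^Tz\in S_C$ for all $C$.

*Proof* Colour the variables greedily with $w\Delta$ colours, so that variables sharing a clause have different colours. Put $b=\lceil2\log_2\mu\rceil$. Cut each colour class into *columns* of $Nb$ variables, the last one possibly shorter. There are $J=\mu/(Nb)+O(1)$ columns. Cut column $j$ into $N$ *cells* $(i,j)$ of at most $b$ variables each.

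For large $\mu$ there are distinct primes $\pi_1,\dots,\pi_J$ in $[2^b,2^{b+1}]$. Their product is $M=2^{\mu/N+O(\mu/\log\mu)}$. A vector $z$ encodes the assignment in which cell $(i,j)$ receives the lowest binary digits of $z_i\bmod\pi_j$. By the Chinese remainder theorem, every assignment is encoded by some $z\in\{0,\dots,M-1\}^N$.

A clause $C$ meets at most $w$ columns, and it meets each such column $j$ in a single cell $(i(j),j)$. For these columns require

$$a_{C,i}\equiv1\pmod{\pi_j}\ \text{ if } i=i(j),\qquad a_{C,i}\equiv0\pmod{\pi_j}\ \text{ otherwise}.$$

The congruences have a solution with $0\le a_{C,i}<2^{w(b+1)}=\mu^{O(1)}$. Then $a_C^Tz\equiv z_{i(j)}\pmod{\pi_j}$, so the single integer $a_C^Tz$ determines all the variables of $C$. Let $S_C$ consist of the integers in $[0,\|a_C\|_1M]$ whose residues make $C$ true. ♦

The next lemma expresses the lattice question through one convex quadratic function and one affine function.

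**Lemma 3.2** Fix $k\ge0$. Let $I=\{0,\dots,M-1\}$, let finitely many vectors $a_C\in\mathbb Z^{k+1}$ and nonempty finite sets $S_C\subset\mathbb Z$ be given, and put

$$Z=\{z\in I^{k+1}:\ a_C^Tz\in S_C\ \text{ for all } C\}.$$

Let $L\ge2$ bound $M$, $\sum_C|S_C|$, the norms $\|a_C\|_1$ and the absolute values of the elements of the $S_C$. In time $L(\log L)^{O(1)}$ one can construct a strictly convex quadratic $h$ with $k$ factors and an affine function $\xi$, both in $O(L)$ variables, together with numbers $R\le L^{O(1)}$ and $g\ge L^{-O(1)}$, such that:

i) $h-\frac12\xi^2\ge0$ on the nonnegative orthant, and $h-\frac12\xi^2\ge g$ there if $Z=\emptyset$;

ii) $\xi$ takes exactly $|Z|$ values on the zeros of $h-\frac12\xi^2$ in the orthant, and each value is taken at a zero with $\sum_ix_i\le R$.

The data are rationals of $O(\log L)$ bits with a common denominator.

*Proof* We build the right side of (2.1). Call a *hinge* a positive multiple of the squared positive part of an affine function.

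*Step 1: functions of one variable.* Let $\varphi$ be $C^1$, piecewise quadratic with finitely many pieces, and constant near $\pm\infty$. Let $\varphi''$ jump by $\kappa_c$ at the point $c$, and put $\kappa=\sum_c|\kappa_c|$. Then $\varphi(t)=\text{const}+\frac12\sum_c\kappa_c(t-c)_+^2$. The negative jumps sum to $-\kappa/2$. For them substitute $(t-c)_+^2=(t-c)^2-(c-t)_+^2$. This gives

$$(3.1)\qquad \varphi(t)=(\text{one hinge per breakpoint})-\tfrac\kappa4t^2+(\text{an affine function}).$$

For a finite set $S\subset\mathbb Z$ put $\psi_S(t)=\beta(\mathrm{dist}(t,S))$, where

$$\beta(u)=\tfrac12u^2\ \text{ on }[0,\tfrac14],\qquad \beta(u)=\tfrac1{16}-\tfrac12(u-\tfrac12)^2\ \text{ on }[\tfrac14,\tfrac12],\qquad \beta(u)=\tfrac1{16}\ \text{ for }u\ge\tfrac12 .$$

The function $\psi_S$ is nonnegative and $C^1$, it vanishes exactly on $S$, and $\psi_S''\in\{0,\pm1\}$. Formula (3.1) applies to $\pm\psi_S$, with $O(|S|)$ breakpoints and $\kappa\le6|S|$.

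*Step 2: a function vanishing on a sawtooth.* Put $\gamma=1/(12M)$ and let

$$\hat\psi(t)=\min_s\{\gamma\psi_I(t-s)+\tfrac12s^2\}$$

be the Moreau envelope of $\gamma\psi_I$. Define

$$\Gamma(t,s)=\gamma\psi_I(t-s)+\tfrac12s^2-\hat\psi(t)\ \ge0 .$$

The minimand is strongly convex in $s$. So for every $t$ there is exactly one $s=s(t)$ with $\Gamma(t,s)=0$. It is given by

$$(3.2)\qquad t=u+\gamma\psi_I'(u),\qquad s=\gamma\psi_I'(u).$$

We have $\hat\psi'(t)=s(t)$, hence $\hat\psi''(t)=\gamma\psi_I''(u)/(1+\gamma\psi_I''(u))$. The map $a\mapsto a/(1+a)$ is 2-Lipschitz for $|a|\le\frac1{12}$. Thus (3.1) applies to $\gamma\psi_I$ with $\kappa\le\frac12$, and to $-\hat\psi$ with $\kappa\le1$. It follows that $\Gamma$ is the sum of $O(M)$ hinges, an affine function, and a quadratic form which is at least

$$(3.3)\qquad \tfrac12s^2-\tfrac18(t-s)^2-\tfrac14t^2\ \ge\ \tfrac14s^2-\tfrac12t^2 .$$

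*Step 3: the dual function.* For $v=(v_0,\dots,v_k)$ define $z(v)$ by

$$z_j=v_j-\frac{v_{j+1}}{4M}\quad(0\le j<k),\qquad z_k=v_k,$$

and put

$$\Pi(v)=\sum_{j=0}^k\psi_I(z_j(v))+\sum_C\psi_{S_C}(a_C^Tz(v)).$$

Then $\Pi\ge0$, with equality exactly when $z(v)\in Z$. Since $\|z(v)\|\le2\|v\|$, formula (3.1) writes $-\Pi$ as the sum of $O(L)$ hinges, an affine function and a quadratic form at least $-K\|v\|^2$, where $K=6(k+2)L^3$. Set

$$\theta=\frac{\gamma}{4M(1+\gamma)},\qquad \eta=\frac{\theta^2}{8(K+1)},$$

$$\Phi(v)=\tfrac12v_0^2+\sum_{j=1}^k\eta^j\,\Gamma(v_{j-1},\theta v_j)-\eta^{k+1}\Pi(v).$$

Thus $\Phi$ is the sum of $O(L)$ hinges and a polynomial of degree two. By (3.3), the quadratic part of the polynomial dominates a diagonal form. In that form the coefficient of $v_0^2$ is at least $\frac12-\eta(K+1)>0$, and the coefficient of $v_j^2$ for $j\ge1$ is at least $\eta^j(\theta^2/4-\eta(K+1))>0$. So the quadratic part is positive definite, and $\Phi$ is convex.

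Write $\lambda=v_0$ and complete the square. The polynomial becomes

$$\tfrac12y^TG^{-1}y+\tfrac12\alpha\lambda^2+d_0\lambda-q_0,$$

where $G$ is positive definite, $\alpha>0$, and $y$ is $(v_1,\dots,v_k)$ minus an affine function of $\lambda$. Since $\lambda^2=\lambda_+^2+(-\lambda)_+^2$, the second term is a sum of two hinges. Read $D_i,d_i,q_i,F_i$ off the hinges, and put $\xi(x)=d^Tx+d_0$. By (2.1),

$$(3.4)\qquad V(\lambda):=\min_{v_1,\dots,v_k}\Phi(\lambda,v_1,\dots,v_k)=\max_{x\ge0}\{\lambda\xi(x)-h(x)\}.$$

The breakpoints are multiples of $\gamma/4$, the weights of the hinges take boundedly many values, and only one matrix, of fixed order, is inverted. This gives the stated time and size of the data.

*Step 4: proof of i).* Given $\lambda$, define $v(\lambda)$ by $v_0=\lambda$ and $\theta v_j=s(v_{j-1})$. All the terms $\Gamma$ vanish there, so

$$V(\lambda)\le\tfrac12\lambda^2-\eta^{k+1}\Pi(v(\lambda)).$$

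Taking $\lambda=\xi(x)$ in (3.4), we get

$$(3.5)\qquad h(x)-\tfrac12\xi(x)^2\ \ge\ \eta^{k+1}\,\Pi\big(v(\xi(x))\big)\ \ge0\qquad\text{for all }x\ge0 .$$

Suppose that $Z=\emptyset$, and take any $v$. If some $z_j(v)$ is farther than $1/(4L)$ from $I$, then $\Pi(v)\ge1/(32L^2)$. Otherwise round $z(v)$ to $\bar z\in I^{k+1}$. Some $C$ has $a_C^T\bar z\notin S_C$, so $\mathrm{dist}(a_C^Tz(v),S_C)\ge\frac34$ and $\Pi(v)\ge\frac1{16}$. Hence $g=\eta^{k+1}/(32L^2)$ works.

*Step 5: proof of ii).* For $z\in Z$ let $v$ be the point with $z(v)=z$, that is, $v_k=z_k$ and $v_{j-1}=z_{j-1}+v_j/(4M)$. Then $0\le v_j\le M$. Apply (3.2) with

$$u=z_{j-1}+\frac{v_j}{4M(1+\gamma)},$$

which is within $\frac14$ of $z_{j-1}$. We obtain $\Gamma(v_{j-1},\theta v_j)=0$. Also $\Pi(v)=0$.

The functions $\Gamma$ and $\Pi$ are nonnegative and $C^1$, so their gradients vanish at their zeros. Thus $\partial\Phi/\partial v_j=0$ at $v$ for $j\ge1$, and convexity gives $V(v_0)=\frac12v_0^2$.

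The maximizer $x$ in (3.4) for $\lambda=v_0$ therefore satisfies

$$h(x)-\tfrac12\xi(x)^2=-\tfrac12(\xi(x)-v_0)^2.$$

By i), $x$ is a zero and $\xi(x)=v_0$. Its coordinates are at most $L^{O(1)}$ by Lemma 2.1 iii). Different points $z$ give different values $v_0=\sum_jz_j(4M)^{-j}$.

Conversely, at any zero $x$, inequality (3.5) gives $z(v(\xi(x)))\in Z$. So $\xi(x)$ is one of these values. ♦

**Remark 3.1** A factor can be exchanged for an equation. A rational $LDL^T$ factorization of $G$ gives $x^TFGF^Tx=\sum_jg_j(f_j^Tx)^2$ with $g_j>0$. Replace $f_j^Tx$ by a new variable $u_j$, add the equation $u_j=f_j^Tx$, and give $u_j$ bounds wide enough to be redundant. Hence Lemma 3.2 with $k+r$ factors, restricted to the box $0\le x_i\le R$, yields an instance of type (B) with $k$ factors and $r$ equations.

**Corollary 3.1** In case (B), the largest possible number of segments is $\Theta(n^N)$.

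*Proof* Use Remark 3.1 with no sets $S_C$, so that $n=O(M)$ and $|Z|=M^N$. Let $\ell$ be $\xi$ plus a large constant. The zeros of $h-\frac12\xi^2$ are optimal level solutions, and they lie on exactly $M^N$ levels. On one segment this function is a polynomial of degree at most two with finitely many zeros, hence with at most two. So there are at least $M^N/2$ segments. Theorem 2.1 gives the upper bound. ♦

We now pass from $h-\frac12\xi^2$ to the objective of (1).

**Lemma 3.3** Let $p\notin\{0,-1\}$ be rational, let $0<g\le1\le R$, and let $|\xi|\le R$ on $X$. Suppose that $\min_X(h-\frac12\xi^2)$ is either at most $g/4$ or at least $g$. For a small enough rational constant $c_p>0$ put

$$\tau=\frac{c_p\,g}{R^3},\qquad c=\frac1{p(p+1)\tau^2},\qquad \ell=1+\tau\xi,\qquad \tilde h=h+c(1-p\tau\xi)-\frac g2 .$$

Then $\ell>0$ on $X$, $\tilde h$ has the same Hessian as $h$, and $\min_X\tilde h\,\ell^p\le c$ holds exactly in the first case.

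*Proof* By Taylor's formula, $c\,\ell^{-p}=c(1-p\tau\xi)+\frac12\xi^2+O(\tau R^3)$. For small $c_p$, the function $\tilde h-c\,\ell^{-p}$ therefore differs from $h-\frac12\xi^2-g/2$ by at most $g/8$. It has the same sign as $\tilde h\,\ell^p-c$. ♦

**Theorem 3.1** Assume SETH. Fix a rational $p\notin\{0,-1\}$, a case (B) or (S) with $N\ge2$, and $\varepsilon>0$. No algorithm decides in time $O(n^{N-\varepsilon})$ whether the optimal value of (1) is at most a given number. This holds even if the data are rationals of $O(\log n)$ bits with a common denominator.

*Proof* We may assume $\varepsilon<1$. Take a $w$-CNF formula with $\mu$ variables and boundedly many occurrences of each. Apply Lemma 3.1, and then Lemma 3.2 with $N-1$ factors. Both $L$ and the number $n$ of variables are $2^{\mu/N+o(\mu)}$.

In case (B), use Remark 3.1. In case (S), substitute $x=Rx'$, add a slack variable $x_0'$ with zero factor loadings, and add $\frac g4(x'_0)^2$ to $h$. The simplex then corresponds to $\{x\ge0,\ \sum_ix_i\le R\}$.

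In both cases $\min_X(h-\frac12\xi^2)$ is at most $g/4$ if the formula is satisfiable, and at least $g$ otherwise. Since $|\xi|\le L^{O(1)}$ on $X$, Lemma 3.3 gives an equivalent instance of (1) with data of $O(\log n)$ bits. For large $\mu$, the constant in this bound does not depend on $w$.

The supposed algorithm would decide the formula in time $2^{(1-\varepsilon/N)\mu+o(\mu)}$. Sparsification with $\delta=\varepsilon/(2N)$ would then decide arbitrary $w$-CNF formulas in time $2^{(1-\varepsilon/(2N))\mu+o(\mu)}$, for every $w$. This contradicts SETH. ♦

**Remark 3.2** The two exclusions are necessary. For $p=0$ and $p=-1$ the question is whether $\min_X(h-c)\le0$ or $\min_X(h-c\ell)\le0$, respectively. By Remark 3.1 this is a separable convex quadratic program with a fixed number of equations, which takes $O(n)$ operations [14].

Theorem 3.1 uses the linear term $q$. One more factor removes it.

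**Corollary 3.2** Assume SETH. Let $k\ge2$, let $p\notin[-2,0]$ be rational and let $\varepsilon>0$. In case (S) with $q=0$ and $q_0=d_0=0$, where $f$ is half the variance times a power of the mean, the decision problem cannot be solved in time $O(n^{k-\varepsilon})$.

*Proof* Take $h,\xi,g$ from the preceding proof, with $k-1$ factors. Affine functions are linear on the simplex, so we may take $\xi$ linear and write $h-g/2=\frac12x^TQx+\hat q^Tx$. Put $\eta=p(p+2)\tau^2/4>0$ and

$$H=\tfrac12\Big(\sum_ix_i-\tfrac p2\tau\xi+\eta\,\hat q^Tx\Big)^2+\tfrac\eta2x^TQx,\qquad \ell=\sum_ix_i+\tau\xi .$$

The quadratic form $H$ has $k$ factors. If $R\ge1$ bounds $|\xi|$ and $|\hat q^Tx|$ on the simplex, expansion gives there

$$H-\tfrac12\ell^{-p}=\eta\big(h-\tfrac12\xi^2-\tfrac g2+O(\tau R^3)\big).$$

Conclude as in Lemma 3.3, with the threshold $\frac12$. ♦

For this subclass our lower and upper exponents are $k$ and $k+1$, and we do not know which is the true one.

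We close the section with general polytopes. Each face carries at most one segment of the curve in its relative interior. So with $m$ constraints in dimension $n$ there are at most $(m+1)^n$ segments. The next result shows that a linear dependence of the exponent on $n$ cannot be avoided under ETH.

**Theorem 3.2** Let $p\notin\{0,-1\}$ be rational. Over arbitrary polytopes, the decision version of (1) is W[1]-hard with parameter $n$. Under ETH there is $c_0>0$ such that, for every large fixed $n$, it cannot be solved in time $O(\mathcal L^{c_0n})$, where $\mathcal L$ is the input length.

*Proof* We reduce from $s$-SUM. Given sets $A_1,\dots,A_s$ of at most $M$ integers in $[0,U]$ and an integer $b$, this problem asks whether $b\in A_1+\dots+A_s$. It is W[1]-hard in $s$ [1]. Under ETH it needs time $M^{\Omega(s)}$, even for $\log U=O(s\log M)$ [16].

Put $B=4(U+1)$. Let $P_j\subset\mathbb R^4$ be the convex hull of the points

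$$\Big(a+\frac{\xi'}B,\ \ a^2+\frac{2a\xi'}B+\frac{\zeta'}{B^2},\ \ \xi',\ \ \zeta'\Big),\qquad a\in A_j,\quad 0\le\xi'\le U+1,\quad 0\le\zeta'\le(U+1)^2 .$$

It has at most $4M$ vertices, so its inequalities can be computed in polynomial time. With $\xi_{s+1}=\zeta_{s+1}=0$, define $X\subset\mathbb R^{2s}$ by

$$(\xi_j,\zeta_j,\xi_{j+1},\zeta_{j+1})\in P_j\quad(1\le j\le s),\qquad \sum_j(\xi_j-\xi_{j+1}/B)=b .$$

A solution of $s$-SUM gives a point of $X$ with $\zeta_j=\xi_j^2$ for all $j$. In particular, the answer is negative if $X$ is empty.

Regard a point of $P_j$ as the mean of a random generating point, with parameters $(a_j,\xi',\zeta')$. Then

$$\zeta_j-\xi_j^2=\operatorname{Var}a_j+\frac2B\operatorname{Cov}(a_j,\xi')+\frac{\zeta_{j+1}-\xi_{j+1}^2}{B^2}.$$

Let $\tilde a_j$ be an independent copy of $a_j$. Since $a_j-\tilde a_j$ is an integer,

$$|\operatorname{Cov}(a_j,\xi')|\le\tfrac12(U+1)\,\mathbb E|a_j-\tilde a_j|\le(U+1)\operatorname{Var}a_j .$$

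Hence $\zeta_1-\xi_1^2\ge\frac12B^{-2s}\sum_j\operatorname{Var}a_j$ on $X$.

The means $\mathbb Ea_j$ sum to $b$, and each is within $\sqrt{\operatorname{Var}a_j}$ of $A_j$. If $s$-SUM has no solution, some variance is therefore at least $1/s^2$. In that case

$$\tfrac12(\zeta_1-\xi_1^2)\ge g:=B^{-2s}/(4s^2)\qquad\text{on }X.$$

Take $h=\frac12\zeta_1+\eta\|x\|^2$, with $\eta>0$ so small that $\eta\|x\|^2\le g/4$ on $X$. Apply Lemma 3.3 with $\xi=\xi_1$. The reduction takes polynomial time and produces dimension $2s$. A dummy variable covers odd dimensions. ♦

## 4. An algorithm with exponent $N$ for problem (1)

Moving from one segment to the next by an ordinary ratio test costs order $n$ operations, which would give the exponent $N+1$. We list the segments by geometric divide and conquer instead. Three known facts about a space of fixed dimension $\bar n$ are used.

a) Given $s$ hyperplanes and a large constant $\rho$, one can select $\rho$ of them in time $O(s)$ with the following property [12]. The canonical triangulation of their arrangement has $O(\rho^{\bar n})$ simplices, possibly unbounded, and the interior of each is crossed by $O(s\log\rho/\rho)$ of the given hyperplanes.

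b) In an arrangement of $\rho$ hyperplanes, the cells met by the boundary of a convex set have total complexity $O(\rho^{\bar n-1}\log\rho)$ [3]. The same bound holds for the number of simplices that triangulate them.

c) An affine function plus a sum of positive parts of affine functions can be minimized over a polyhedron in time linear in the number of terms and constraints [21].

The algorithm works in the space of $v$, with the hyperplanes used in Theorem 2.1. A *node* consists of:

- a full-dimensional polyhedron $P$;
- a list containing all the hyperplanes that cross the interior of $P$;
- the total contributions to $F^Tx$, $Ex$, $d^Tx$ and $\frac12x^TDx+q^Tx$ of the variables that have no hyperplane in the list.

The variables in the last item are affine on $P$. Their contributions are thus polynomials in $v$ of degree at most two, stored in constant space. At the root, $P$ is the whole space. At each node one of two cases occurs.

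**A1)** The list has more than $\rho$ members. Apply a) to it. The children are the full-dimensional intersections of $P$ with the simplices, with their lists and sums updated. In case (S), keep a child $P'$ only if

$$(4.1)\qquad \inf_{P'}\sigma\le1<\sup_{P'}\sigma .$$

**A2)** The list has at most $\rho$ members. Split $P$ by all of them. On each part, $x(\cdot)$ is affine and $\mathcal K$ is defined by linear equations. Minimize and maximize $\ell(x(v))$ on that part of $\mathcal K$, if it is nonempty. This gives the two ends of a segment of optimal level solutions.

Along the segment, $h$ is a polynomial $\chi(\xi)$ of degree at most two in the level $\xi$. As in [4], the minimum of $f$ on it is attained at an end or at a root of the quadratic equation

$$\xi\chi'(\xi)+p\,\chi(\xi)=0.$$

If the equation vanishes identically, an end suffices. Update the incumbent, storing only $v$ and its value.

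At termination the algorithm returns $x(v)$ for the incumbent $v$.

**Theorem 4.1** Fix $p$ and $\varepsilon>0$. In cases (B) and (S), for a large enough constant $\rho$, the algorithm finds a global minimum of (1) with $O(n^{N+\varepsilon})$ arithmetic operations, square roots and comparisons, including comparisons of values of $f$.

*Proof* Before the test (4.1), the children of a node cover it. So in case (B) the leaves cover $\mathcal K$.

In case (S), every $v\in\mathcal K$ is a limit of points with $\sigma>1$, obtained by increasing $\nu$. Infinitely many terms of such a sequence lie in one leaf of the unpruned tree. That leaf and all its ancestors contain $v$ and satisfy (4.1). So the retained leaves cover $\mathcal K$. Correctness follows from Lemma 2.1.

The depth is $O(\log n)$, so each polyhedron has $O(\log n)$ constraints. In (4.1), the infimum is computed by c). The supremum of the convex function $\sigma$ is tested on the generating points and rays of the polyhedron. A node with a list of length $s$ therefore costs $(s+1)(\log n)^{O(1)}$ operations.

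In case (B), a node has $O(\rho^N)$ children. In case (S), for all small $\delta>0$, the interior of each retained child meets $\{\sigma=1+\delta\}$. This set is the boundary of a convex set in $\mathbb R^{N+1}$, so by b) there are $O(\rho^N\log\rho)$ retained children.

Up to a power of $\log n$, the total cost thus satisfies

$$W(s)\le C\rho^N\log\rho\cdot W(Cs\log\rho/\rho)+O(s),$$

with $C$ independent of $\rho$. For large $\rho$ this gives $W(s)=O(s^{N+\varepsilon/2})$. ♦

**Remark 4.1** Theorems 3.1 and 4.1 can be compared in the same model of computation. Every simplex above is determined by boundedly many input hyperplanes. Every stored coefficient is a sum of at most $n$ expressions of bounded degree in the data and the $1/D_i$. In the instances of Theorem 3.1 the $D_i$ take boundedly many values, so all these numbers have $O(\log n)$ bits. For rational $p$, the values compared are algebraic numbers of bounded degree. Hence the algorithm solves those instances in time $O(n^{N+\varepsilon})$ on the machines of Section 3.

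We end with an illustration of the encoding and two special cases. In the last two examples $p\notin\{0,-1\}$ is rational.

**Example n. 1** Take $N=2$ and two columns $\{Y_1,Y_2\}$ and $\{Y_3,Y_4\}$, with the primes 2 and 3. Then $Y_1$ is $z_0\bmod2$, and $Y_4$ is the last binary digit of $z_1\bmod3$. The clause $Y_1\vee Y_4$ has $a_C=(3,4)$. It fails exactly when $3z_0+4z_1\equiv0$ or $2\pmod6$.

**Example n. 2** In Sharpe's single-index model without short sales, with betas of arbitrary sign, $N=2$. The efficient frontier can have order $n^2$ corner portfolios. With an arbitrary linear term $q$, the best exponent for (1) is 2 under SETH. With three factors both exponents become 4.

**Example n. 3** Let $Q$ be diagonal and let $X$ be a box cut by one equation. Then $h$ can be minimized with $O(n)$ operations. Under SETH, no algorithm minimizes $h\,\ell^p$ in time $O(n^{2-\varepsilon})$.
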